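\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\rn}{\sqrt n}
\newcommand{\1}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\PP}{\mathbb P}

\title{Bayesian Survival Analysis with Random Change Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the prior of Arjas and Gasbarra in the right-censoring model. The hazard is a step function whose knots form a Poisson process and whose heights form a Gamma martingale. For a fixed knot intensity, we find a necessary and sufficient condition on the true hazard for the Bernstein--von Mises theorem for the cumulative hazard. The condition involves no smoothness: it excludes wide features of very small amplitude. It holds for every nonconstant analytic hazard. On the other hand, for some infinitely differentiable, strictly increasing hazard, the coverage of credible survival bands tends to zero along a subsequence. The same posterior contracts at the minimax supremum-norm rate for every H\"older exponent in $(0,1]$. Finally, the Bernstein--von Mises theorem holds for all hazards exactly when the knot intensity grows faster than $\rn$, and any such choice loses the minimax rate.
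\end{abstract}

\section{Introduction}

Anyone who fits a piecewise constant hazard must decide where the pieces end. Arjas and Gasbarra \cite{AG} proposed to leave this to the posterior. They draw the change points from a Poisson process and link successive heights by a Gamma martingale. Their model, together with that of Green \cite{Green}, is a prototype of Bayesian change-point analysis. Its output includes a credible band for the survival curve, and one would like to know whether this band is a confidence band.

Castillo and van der Pas \cite{CP} answered the question for the same heights on a deterministic dyadic grid. For $\beta$-H\"older hazards with $1/2<\beta\le1$, and a grid chosen according to $\beta$, they proved a Bernstein--von Mises (BvM) theorem for the survival curve and the minimax supremum-norm rate for the hazard. They also treated other heights, some of which allow any $\beta>0$. Their approach was extended to the Cox model in \cite{NC}, and the earlier BvM theorem of \cite{KL} concerns neutral to the right priors.

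Less is known when the partition is random. General contraction theory gives rates in integrated losses \cite{BSZ,DRRS}. Adaptive supremum-norm rates are available for priors built on a dyadic basis \cite{HRS,Ray,CRo}, and in regression for partition priors designed to be repulsive \cite{RoR}. Model selection can create a bias that invalidates the BvM theorem: see \cite{RiR} for series priors and \cite{CR} for regular histograms with a random number of bins. A positive result for tree priors under self-similarity is in \cite{Ro}, and compound Poisson priors are studied in a boundary model in \cite{RS}. We know of no BvM theorem or supremum-norm rate for the prior of \cite{AG} itself.

This paper has three aims. The first is to determine exactly the hazards for which that prior satisfies the BvM theorem, and to show that its bands can fail otherwise. The second is to prove that it attains the rate of \cite{CP} without knowledge of $\beta$, for all $0<\beta\le1$, although its knots may be arbitrarily close and its heights are unbounded. The third is to find the knot intensities that make the BvM theorem hold for every hazard, and what they cost.

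The main tool is a comparison of the posterior with itself after a few knots have been inserted or removed. Insertion, through the Mecke formula \cite{LP}, shows that posterior draws obey a multiscale constraint of the kind imposed by hand in \cite{DK,FMS}. Removal shows that the posterior keeps only the knots it needs. For the Gaussian limit we use the Laplace transform method of \cite{CR,CP}, conditionally on the knots.

Sections \ref{sec:model} and \ref{sec:prior} introduce the model and the prior. The results are stated in Section \ref{sec:main} and discussed in Section \ref{sec:disc}. Sections \ref{sec:proofs}--\ref{sec:grow} contain the proofs.

\section{The survival model with independent right censoring}\label{sec:model}

We observe $X=((Y_i,d_i))_{i\le n}$, where $Y_i=T_i\wedge C_i$ and $d_i=\1\{T_i\le C_i\}$. The survival times $T_i$ and the censoring times $C_i\le1$ form two independent i.i.d.\ samples. The true hazard is $\la_0$. Throughout we assume:
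\begin{enumerate}
\item[\bf(M)] $\la_0$ is continuous with $0<c_1\le\la_0\le c_2$ on $[0,1]$, and $P(C_1=1)>0$.
\end{enumerate}
For a hazard $\la$, put $r=\log\la$, $\La(t)=\int_0^t\la$ and $S=e^{-\La}$. Let $N(J)$ be the number of observed failures in $J$, let $R(t)=\#\{i:Y_i\ge t\}$, and let $M_0(t)=P(Y_1\ge t)$. The contribution of an interval $J$ to the likelihood is
\[
p_J(\la)=\exp\Big\{\int_J r\,dN-H_\la(J)\Big\},\qquad H_\la(J)=\int_J\la R .
\]
We write $p(\la)$ or $p(r)$ for $p_{[0,1]}(\la)$. The Nelson--Aalen estimator is $\hat\La(t)=\int_0^t dN/R$. The process $\rn(\hat\La-\La_0)$ converges weakly to $G_{\La_0}(t)=\mathbb W(\int_0^t\la_0/M_0)$, where $\mathbb W$ is Brownian motion \cite{ABGK}.

\emph{Notation.} We set
\[
l_n=\log n,\qquad \delta_n=\sqrt{l_n/n}.
\]
The letters $I,J,W$ denote subintervals of $[0,1]$, $|I|$ is the length of $I$, and $\bar\la_I$ is the average of $\la_0$ over $I$. For a function $F$ of bounded variation, $F(J)$ is its increment over $J$. Constants $c,C$, and those implicit in $\lesssim$, depend only on the quantities in (M) and on the fixed hyperparameters, unless stated otherwise. Inequalities are meant for large $n$. A property holds \emph{with high probability} if its posterior probability tends to one in $P_0$-probability.

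\section{Prior distribution and glimpse of the results}\label{sec:prior}

\subsection{The Arjas--Gasbarra prior}

Fix $a_0,b_0,a>0$. The knots $\tau_1<\dots<\tau_K$ form a Poisson process of intensity $\mu$ on $(0,1)$, and
\[
\la(t)=\xi_0\prod_{k\ge1:\ \tau_k<t}\xi_k,\qquad \xi_0\sim\text{Gamma}(a_0,b_0),\quad \xi_k\sim\text{Gamma}(a,a),
\]
with all variables independent. Thus $r$ is a compound Poisson process. Its initial value $x_0=\log\xi_0$ and its jumps $x_k=\log\xi_k$ have densities
\[
g_0(x)\propto\exp(a_0x-b_0e^x),\qquad g(x)\propto\exp(ax-ae^x).
\]
We also count $\tau_0=0$ and $\tau_{K+1}=1$ as knots. The intervals between consecutive knots are the \emph{bins}, and the largest bin length is the \emph{mesh}. The intensity $\mu$ is fixed unless it is written $\mu_n$.

\subsection{Frequentist analysis of the posterior}

We say that \emph{the BvM theorem holds at} $\la_0$ if
\[
\mathcal B\big(\mathcal L(\rn(\La-\hat\La)\mid X),\ \mathcal L(G_{\La_0})\big)\to0\quad\text{in $P_0$-probability},
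\]
where $\mathcal B$ is the bounded Lipschitz metric for the supremum norm. As in \cite{CP}, the credible band of level $1-\gamma$ is $\{S:\|S-\bar S\|_\infty\le\varrho_\gamma\}$. Here $\bar S$ is the posterior mean, and $\varrho_\gamma$ is the smallest radius that gives posterior mass at least $1-\gamma$.

\subsection{A glimpse of the results}

\begin{thm}\label{thm:glimpse}
Suppose that $\la_0$ is $k$ times continuously differentiable on $[0,1]$ and that $\la_0',\dots,\la_0^{(k)}$ have no common zero. Then, for any fixed hyperparameters, the BvM theorem holds at $\la_0$ and the coverage of the credible band tends to $1-\gamma$.
\end{thm}

This covers every nonconstant analytic hazard satisfying (M). The essential assumption is the one on zeros, as the next section shows.

\section{Main results}\label{sec:main}

\subsection{A necessary and sufficient condition for the BvM theorem}

For an interval $I$ of positive length, define
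\[
B(I)=\sup_{J\subset I}\Big|\int_J(\la_0-\bar\la_I)\Big|,\qquad
V(I)=\sup_{J\subset I}|J|^{-1/2}\Big|\int_J(\la_0-\bar\la_I)\Big| .
\]
The first quantity is the bias in the cumulative hazard caused by treating $I$ as one bin. The second measures how visible this error is in the data. Let
\[
\Delta(\delta)=\sup\{B(I):\ V(I)\le\delta\}.
\]
One always has $\Delta(\delta)\le\delta$.

\begin{thm}\label{thm:iff}
Let $\mu$ be fixed. The BvM theorem holds at $\la_0$ if and only if
\begin{enumerate}
\item[(i)] $\la_0$ is not constant on any interval of positive length, and
\item[(ii)] $\Delta(\delta)=o\big(\delta/\sqrt{\log(1/\delta)}\big)$ as $\delta\to0$.
\end{enumerate}
In that case the coverage of the credible band tends to $1-\gamma$.
\end{thm}

The criterion depends neither on the hyperparameters nor on the censoring law. To interpret it, consider an isolated bump of width $w$ and height $\epsilon$. The posterior gives it knots of its own only when $nw\epsilon^2$ is of order $\log n$. Just before this happens, the bias $w\epsilon$ is of order $\sqrt{w\log n/n}$, which is negligible only if $w\log n\to0$.

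For example, let $\phi\ge0$ be a smooth bump with support $[1/2,1]$. The infinitely differentiable hazard $1+\sum_{j\ge0}\exp(-2^j)\phi(2^jt)$ violates (ii), as one sees by taking $I=[2^{-j-1},2^{-j}]$.

\subsection{Failure of credible bands}

Failure of the BvM theorem does not by itself imply a loss of coverage. The next result shows that coverage can be lost completely.

\begin{thm}\label{thm:fail}
Fix the hyperparameters and the censoring law. There is an infinitely differentiable, strictly increasing hazard $\la_0$ satisfying (M) such that, for all $\gamma\in(0,1)$ and $A\ge1$,
\[
\liminf_{n\to\infty}P_0\big(\|S_0-\bar S\|_\infty\le A\varrho_\gamma\big)=0 .
\]
\end{thm}

\subsection{Supremum-norm convergence rate for $\la$}

\begin{thm}\label{thm:sup}
Let $\mu$ be fixed, and suppose that $|\la_0(s)-\la_0(t)|\le D|s-t|^\beta$ for some $0<\beta\le1$. There are constants $c,M>0$, which also depend on $\beta$ and $D$, such that with high probability every bin has length at least $c(\log n/n)^{1/(2\beta+1)}$ and
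\[
\|\la-\la_0\|_\infty\le M\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+1)} .
\]
\end{thm}

The rate matches the minimax lower bound of \cite{CP}, including the logarithm. The first assertion says that the knots repel each other under the posterior, although they do not under the prior.

\subsection{Knot intensities that grow with $n$}

\begin{thm}\label{thm:grow}
Let $\mu_0\le\mu_n\le n$ for some $\mu_0>0$.
\begin{enumerate}
\item[(a)] The BvM theorem holds at every $\la_0$ satisfying (M) if and only if $\mu_n/\rn\to\infty$. In that case the coverage of the credible band tends to $1-\gamma$ for every such $\la_0$.
\item[(b)] If $\mu_n\ge\rn$ and $\la_0(t)=1+t$, then $\|\la-\la_0\|_\infty\ge cn^{-1/4}$ with high probability.
\end{enumerate}
\end{thm}

So no sequence of intensities in this range gives both the BvM theorem at all hazards and the minimax rate $(\log n/n)^{1/3}$ at Lipschitz hazards.

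\section{Discussion}\label{sec:disc}

With a deterministic grid, the bias comes from roughness of the hazard. With random knots, rough regions receive the knots they need, and the bias comes from regions where the hazard is almost constant. The loss in rate is at most a factor $\sqrt{\log n}$, by Proposition \ref{prop:key} below, but this is enough to destroy coverage. The sample sizes in Theorem \ref{thm:fail} are very sparse. Its proof, however, exhibits a simple mechanism: the band misses perturbations of order $n^{-1/2}$ of a hazard with a flat stretch.

Theorem \ref{thm:grow} suggests choosing the intensity according to the goal. A fixed intensity suits estimation of the hazard, whereas survival bands that are to be valid at every hazard are obtained with an intensity above $\rn$. The threshold is large because fitting one more height costs a factor of about $n^{-1/2}$ in marginal likelihood.

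Our proofs use the independent increments of $\log\la$. They do not cover independent heights as in \cite{Green}, covariates, or credible bands for the hazard itself.

\section{Proofs: multiscale bound and Gaussian limit}\label{sec:proofs}

In Sections \ref{sec:prelim}--\ref{sec:gauss} the intensity may be any $\mu=\mu_n\in[\mu_0,n]$.

\subsection{Preliminaries}\label{sec:prelim}

Let $I'\subset I$, and suppose that the components of $I\setminus I'$ have length at most $z$. Then
\begin{equation}\label{elem}
B(I)\le V(I)|I|^{1/2},\qquad V(I')\le2V(I),\qquad B(I)\le B(I')+4V(I)\sqrt z .
\end{equation}
The last two bounds follow from $\bar\la_{I'}-\bar\la_I=|I'|^{-1}\int_{I'}(\la_0-\bar\la_I)$ and $\int_I(\la_0-\bar\la_I)=0$. Applying the second to the intervals of a finite grid shows that, under (i),
\begin{equation}\label{short}
\sup\{|I|:V(I)\le\delta\}\to0\qquad(\delta\to0).
\end{equation}
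For a monotone function $h\ge0$ and a signed measure $\nu$, integrating over the level sets of $h$ gives
\begin{equation}\label{mvt}
\Big|\int_Jh\,d\nu\Big|\le\|h\|_\infty\sup_{J'\subset J}|\nu(J')| .
\end{equation}
Define the residual processes
\[
Z(t)=\frac{H_\la([0,t])-N([0,t])}{\rn},\qquad Z_0(t)=\frac{N([0,t])-H_{\la_0}([0,t])}{\rn}.
\]
When $R(1)>0$ we have $\rn(\La-\hat\La)(t)=\int_0^t(n/R)\,dZ$.

\begin{lem}\label{lem:data}
For $u\ge1$, with $P_0$-probability at least $1-Ce^{-u}$, every interval $J$ satisfies
\[
|Z_0(J)|\lesssim\sqrt{w(u+\log(1/w))}+(u+l_n)/\rn,\qquad w=|J|\vee n^{-1}.
\]
\end{lem}

\begin{proof}
The martingale $\rn Z_0$ has unit jumps, and its predictable variation over an interval of length $w$ is at most $c_2nw$. By Bernstein's inequality \cite{vdG}, such a martingale with predictable variation at most $v$ exceeds $C(\sqrt{vx}+x)$ in supremum norm with probability at most $2e^{-x}$. Apply this on $[k2^{-j},(k+2)2^{-j}]\cap[0,1]$, for $0\le j\le\log_2n$, with $x=u+2j$, and sum the probabilities. Each $J$ lies in one of these intervals with $2^{-j}\asymp w$.
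\end{proof}

Let $\Omega_n$ be the event on which the bound of Lemma \ref{lem:data} holds with $u=l_n$, $R(1)\ge nM_0(1)/2$, the observed failures are more than $n^{-3}$ apart, and $E[K^2\mid X]\le2n^4$. Then $P_0(\Omega_n)\to1$. Only the last requirement needs an argument. Constant hazards in $[1,2]$ give $\int p(\la)/p(\la_0)\,d\Pi\ge e^{-Cn}$. On the other hand, the $P_0$-expectation of $\int_{K>n^2}K^2p(\la)/p(\la_0)\,d\Pi$ is at most $e^{-n^2}$, by the Poisson tail bound.

\subsection{A key proposition}

Write $\1_s=\1_{(s,\infty)}$. The pairs $(\tau_k,x_k)$, $1\le k\le K$, form a Poisson process of intensity $\mu\,ds\,g(y)\,dy$. The Mecke formula \cite[Chapter 4]{LP} and Bayes' formula give, for measurable $F\ge0$,
\begin{multline}\label{mecke}
E\Big[\sum_{k_1,\dots,k_m}F\Big(r-\sum_ix_{k_i}\1_{\tau_{k_i}};(\tau_{k_i},x_{k_i})_{i\le m}\Big)\Bigm|X\Big]\\
=\mu^mE\Big[\int F\big(r;(s_i,y_i)_{i\le m}\big)\frac{p(r+\sum_iy_i\1_{s_i})}{p(r)}\prod_ig(y_i)\,ds\,dy\Bigm|X\Big].
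\end{multline}
The sum is over distinct indices in $\{1,\dots,K\}$.

Let $\cG_n(A)$ be the set of step functions such that
\begin{equation}\label{good}
|\La(J)-\La_0(J)|\le A(\delta_n|J|^{1/2}+\delta_n^2)\ \text{ for all }J,\qquad \max_{0\le k\le K}e^{x_k}\le Al_n .
\end{equation}

\begin{prop}\label{prop:key}
There is a constant $A_0$ such that $\cG_n=\cG_n(A_0)$ satisfies $\Pi[\cG_n\mid X]\ge1-2/n$ on $\Omega_n$.
\end{prop}

\begin{proof}
In this proof, let the prior run on $[0,2]$, with $N=R=0$ after time $1$. This does not change the posterior on $[0,1]$. On $\Omega_n$ the total number $K'$ of jumps satisfies $E[(K'+1)^2\mid X]\le n^5$, and $N(J)\lesssim l_n$ whenever $|J|\le2/n$.

\emph{Splitting a jump.} In \eqref{mecke} take $m=1$ and
\[
F(r;s,y)=\1\{1\le y\le2\}\,\#\{k\ge0:\ \tau_k<1,\ 1/n<s-\tau_k<2/n\}.
\]
The left side is at most $n^5$. In the $k$th term on the right, substitute $x_k-y$ for $x_k$. This produces the prior factor $g(x_k-y)/g(x_k)\gtrsim\exp(ce^{x_k})$, with $g_0$ in place of $g$ if $k=0$. The likelihood factor becomes
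\[
\frac{p(r-y\1_{(\tau_k,s]})}{p(r)}\ge\exp\{-Cl_n+cH_\la((\tau_k,s])\}.
\]
Hence $\sum_k\exp\{ce^{x_k}+cH_\la((\tau_k,\tau_k+1/n])\}$ has posterior expectation at most $n^C$. With posterior probability at least $1-1/n$, the second bound in \eqref{good} therefore holds, and $H_\la([0,1/n])\lesssim l_n$.

\emph{Inserting two jumps.} Put $\Phi(J,x)=xN(J)-(e^x-1)H_\la(J)$. In \eqref{mecke} take $m=2$ and $F=1$. On the right keep only the terms with $s_1<s_2$, $y_1=x\in[-1,1]$ and $y_1+y_2\in[-1/n,0]$. The change after $s_2$ lowers the log-likelihood by at most $1$. So, with posterior probability at least $1-1/n$,
\begin{equation}\label{triple}
\int_{s_1<s_2}\int_{-1}^1e^{\Phi((s_1,s_2],x)}\,dx\,ds\le n^C .
\end{equation}
We claim that $\Phi(J,x)\lesssim l_n$ for all $J\subset[0,1]$ and $|x|\le1/2$, on the intersection of the two events.

Let $x\ge1/n$ and $|J|\ge2/n$. Move each endpoint of $J$ inwards, and decrease $x$, by at most $1/n$. This lowers $\Phi$ by at most $Cl_n$. The perturbations fill a set of volume $n^{-3}$, so \eqref{triple} gives the claim. The other cases with $x\ge0$ are trivial. For $x<0$ and $J\subset[1/n,1]$, argue in the same way, moving the endpoints outwards. The bound on $H_\la([0,1/n])$ extends this to all $J$.

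Since $e^x-1\le x+x^2$, optimizing over $x$ gives $|N(J)-H_\la(J)|\lesssim\sqrt{H_\la(J)l_n}+l_n$. As $N(J)\lesssim n|J|+l_n$, it follows that
\begin{equation}\label{zbound}
|Z(J)|+|Z_0(J)|\lesssim\sqrt{|J|l_n}+l_n/\rn\qquad\text{for all }J.
\end{equation}
Finally $\rn(\La-\La_0)(J)=\int_J(n/R)\,d(Z+Z_0)$, and \eqref{mvt} gives the first bound in \eqref{good}.
\end{proof}

Conversely, \eqref{mvt} shows that \eqref{zbound} holds on $\Omega_n$ for all $\la\in\cG_n(2A_0)$. If $I$ is a bin and $J\subset I$, then
\begin{equation}\label{binid}
\int_J(\la_0-\bar\la_I)=(\La_0-\La)(J)-\frac{|J|}{|I|}(\La_0-\La)(I).
\end{equation}
The left side is also at most $c_2|J|$ in absolute value. Therefore
\begin{equation}\label{binV}
V(I)\le C_1\delta_n\qquad\text{for every bin $I$ of every }\la\in\cG_n .
\end{equation}

Let $t$ belong to the bin $I=(\tau,\tau']$, and put $\theta(t)=\int_\tau^tR/\int_IR$. Write $\la-\la_0=(\la-\bar\la_I)-(\la_0-\bar\la_I)$ and apply \eqref{mvt} to the second term. This gives
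\begin{equation}\label{interp}
Z(t)=(1-\theta(t))Z(\tau)+\theta(t)Z(\tau')-\big\{Z_0((\tau,t])-\theta(t)Z_0(I)\big\}+O(\rn B(I)).
\end{equation}

\subsection{The posterior at the knots}\label{sec:gauss}

\begin{prop}\label{prop:gauss}
(a) On $\Omega_n$, if $w\ge l_n^{-3}$ and $\tau,\tau'$ are knots at distance at most $w$, then
\[
E\big[\exp\{|Z(\tau')-Z(\tau)|/\sqrt w\}\1_{\cG_n}\bigm|X,\text{knots}\big]\lesssim1 .
\]
(b) On $\Omega_n$, for each fixed $h\in(0,1]$,
\[
E\Big[\max_{|\tau_j-\tau_k|\le h}|Z(\tau_j)-Z(\tau_k)|^2\1_{\cG_n}\Bigm|X\Big]^{1/2}\lesssim\sqrt h\log(e/h)+o(1).
\]
(c) Suppose that the mesh and the largest oscillation of $Z$ within a bin are $o(1)$ with high probability. Then the BvM theorem holds. If moreover $E[\|Z\|_\infty^2\1_{\cG_n}\mid X]=O_{P_0}(1)$, the coverage of the credible band tends to $1-\gamma$.
\end{prop}

\begin{proof}
Fix the knots. Let $\psi$ be constant on bins, with $|\psi(0)|$ and the total variation of $\psi$ at most $l_n^2$. Let $D_\psi(r)$ be the ratio of the conditional posterior densities at $r+\psi/\rn$ and at $r$. For any measurable set $\mathcal E$,
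\begin{equation}\label{shift}
E[D_\psi\1_{\mathcal E}\mid X,\text{knots}]=\Pi[\mathcal E+\psi/\rn\mid X,\text{knots}].
\end{equation}
On $\cG_n(2A_0)$ the log prior density changes by $O(l_n^3/\rn)$, by the bound on $e^{x_k}$. Expanding the likelihood, we find that uniformly on this set
\begin{equation}\label{lan}
\log D_\psi=-\int\psi\,dZ-\frac1{2n}\int\psi^2\la R+o(1).
\end{equation}
Taking $\psi=\pm w^{-1/2}\1_{(\tau,\tau']}$ proves (a).

For (b), approximate each knot at level $m$ by the first knot in its dyadic interval of length $2^{-m}$. There are $O(2^m)$ links between levels $m$ and $m+1$, or between neighbouring intervals at level $m$. By (a), the largest increment of $Z$ over these links, multiplied by $\1_{\cG_n}$, has $L^2$ norm $O((m+1)2^{-m/2})$. Sum from $2^{-m}\asymp h$ to $2^{-m}\asymp l_n^{-2}$. The remaining increments are $o(1)$ by \eqref{zbound}.

For (c), choose $h_n\to0$ such that the mesh is at most $h_n$ with high probability. Let $\tau(t)$ be the first knot in $[t,1]$. For finitely many fixed $\alpha_i$ and $t_i$, take $\psi=\sum_i\alpha_i\1_{[0,\tau(t_i)]}$ and $\mathcal E=\cG_n(2A_0)\cap\{\text{mesh}\le h_n\}$. The set $\mathcal E+\psi/\rn$ contains $\cG_n\cap\{\text{mesh}\le h_n\}$, so \eqref{shift} gives $E[D_\psi\1_{\mathcal E}\mid X]\to1$ in probability. Uniformly on $\mathcal E$,
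\[
n^{-1}\int\psi^2\la R\to\int\Big(\sum_i\alpha_i\1_{[0,t_i]}\Big)^2\la_0M_0
\]
in probability. By \eqref{lan}, the Laplace transform of $(Z(\tau(t_i)))_i$, restricted to $\mathcal E$, converges to that of $(\mathbb W(\int_0^{t_i}\la_0M_0))_i$. Part (b) and the assumption on oscillations give asymptotic equicontinuity. So the posterior law of $Z$ converges to the law of $\mathbb W(\int_0^\cdot\la_0M_0)$.

Let $\tilde Z$ be the linear interpolation of $Z$ on a fixed grid. By \eqref{mvt},
\[
\Big\|\int_0^\cdot\Big(\frac nR-\frac1{M_0}\Big)dZ\Big\|_\infty\lesssim\Big\|\frac nR-\frac1{M_0}\Big\|_\infty\int|d\tilde Z|+\|Z-\tilde Z\|_\infty .
\]
This vanishes when $n\to\infty$ and the grid is then refined. The map $z\mapsto\int_0^\cdot dz/M_0$, defined through integration by parts, is continuous for the supremum norm. The BvM theorem follows.

By the delta method, the posterior law of $\rn(S-e^{-\hat\La})$ converges to the law of $-S_0G_{\La_0}$. The moment assumption gives uniform integrability on $\cG_n$, while $S\le1$ and $\Pi[\cG_n^c\mid X]\le2/n$. Hence $\rn\|\bar S-e^{-\hat\La}\|_\infty\to0$. So $\rn\varrho_\gamma$ tends to the $(1-\gamma)$-quantile of $\|S_0G_{\La_0}\|_\infty$. This variable has a continuous, strictly increasing distribution function, and it is the weak limit of $\rn\|\bar S-S_0\|_\infty$.
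\end{proof}

\subsection{Sufficiency in Theorem \ref{thm:iff}, and proof of Theorem \ref{thm:glimpse}}

Assume (i) and (ii). By \eqref{short} and \eqref{binV}, the mesh tends to zero uniformly on $\cG_n$. Every bin also satisfies $\rn B(I)\le\rn\Delta(C_1\delta_n)\to0$. By \eqref{interp} and Lemma \ref{lem:data}, $Z(t)$ is uniformly within $o_{P_0}(1)$ of a convex combination of the values of $Z$ at the two neighbouring knots. Proposition \ref{prop:gauss}(b) now verifies all the assumptions of Proposition \ref{prop:gauss}(c). \qed

For Theorem \ref{thm:glimpse}, compactness shows that on every sufficiently short $I$, some derivative $\la_0^{(j)}$ with $1\le j\le k$ is bounded away from zero, uniformly in $I$. The difference of order $j+1$ of $\La_0$ with step $|I|/(j+1)$ is then at least a multiple of $|I|^{k+1}$ in absolute value. It is also at most a multiple of $B(I)$. By \eqref{elem}, $\Delta(\delta)=O(\delta^{1+1/(2k+2)})$, so (i) and (ii) hold. \qed

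\section{Removing knots}\label{sec:remove}

Here and in Section \ref{sec:fixed}, $\mu$ is fixed. For a set $\mathcal E$ of hazards, write
\[
\PP_n(\mathcal E)=E_0\big[\1_{\Omega_n}\Pi[\mathcal E\cap\cG_n\mid X]\big].
\]
A deterministic closed interval $W$, possibly depending on $n$, is \emph{$\eta$-flat} if
\[
3l_n^2/n\le|W|\le1/2,\qquad V(W)\le\eta\delta_n,\qquad \sup_W\la_0-\inf_W\la_0\le\eta .
\]
Its \emph{inner endpoints} are those different from $0$ and $1$. Let $W^\circ$ be $W$ with a zone of length $l_n^2/n$ deleted at each inner endpoint.

\begin{lem}\label{lem:local}
There are constants $\eta_1,K_0,C_2$, with $C_2\eta_1\le1/8$, such that the following holds for each fixed $\eta\in(0,\eta_1]$, uniformly over $\eta$-flat intervals $W$.
\begin{enumerate}
\item[(a)] $\PP_n(W^\circ\text{ contains more than $K_0$ knots})\le n^{-2}$.
\item[(b)] Let $\mathcal E$ be the event that $W$ contains at least two knots and that $|\la-\bar\la_W|\le\eta\delta_n|W|^{-1/2}$ at its inner endpoints. Then $\PP_n(\mathcal E)\le n^{C_2\eta}(|W|/n)^{1/2}$.
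\end{enumerate}
\end{lem}

\begin{proof}
We first assume that both endpoints are inner. Put $\bar\la=\bar\la_W$ and $q_J(\la)=p_J(\la)/p_J(\bar\la)$. By \eqref{mvt}, for $J\subset W$ of length $w$,
\begin{equation}\label{miss}
\Big|\int_J(\la_0-\bar\la)R\Big|\le n\eta\min(\delta_n\sqrt w,\,w).
\end{equation}
On $\cG_n$, a bin of length $w$ inside $W$ has its log-height in
\[
A(w)=\{v:\ |e^v-\bar\la|\le C(\delta_nw^{-1/2}+\delta_n^2w^{-1})\}.
\]

\emph{Step 1: the weight of configurations with many knots.} Let $\bar g(v)=g_0(v)+\sup_{|u|\le l_n}g(v-u)$. This function is bounded and $\int\bar g\lesssim l_n$. For $k\ge2$, with $J_i=(s_i,s_{i+1}]$, define
\[
\Xi_k=\sum_{m\ge k}\mu^m\int_{\substack{s_1<\dots<s_m\\ \text{in }W}}\int\bar g(v_1)\prod_{i=2}^{m-1}g(v_i-v_{i-1})\prod_{i=1}^{m-1}q_{J_i}(e^{v_i})\1\{v_i\in A(|J_i|)\}\,dv\,ds .
\]
Let $\tilde\la$ equal $\la_0e^{v_i}/\bar\la$ on each $J_i$, and $\la_0$ elsewhere. By \eqref{miss} and the definition of $A(w)$,
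\[
\prod_iq_{J_i}(e^{v_i})=\frac{p(\tilde\la)}{p(\la_0)}\exp\Big\{\sum_i\Big(\frac{e^{v_i}}{\bar\la}-1\Big)\int_{J_i}(\la_0-\bar\la)R\Big\}\le\frac{p(\tilde\la)}{p(\la_0)}\,n^{C\eta(m-1)} .
\]
The likelihood ratio has expectation at most one. Moreover $\int_{A(w)}g(v-u)\,dv\lesssim\delta_nw^{-1/2}$ uniformly in $u$: use the length of $A(w)$ when $w/\delta_n^2$ is large, and the bound $1$ otherwise. The same holds for $\bar g$, with an extra factor $l_n$. Integrate the heights from the last to the first, then the lengths $|J_i|$, and then $s_1$. Absorbing logarithms into $n^{C\eta}$, we obtain for small $\eta$
\begin{equation}\label{xi}
E_0\Xi_k\le|W|\big\{n^{C\eta}(|W|/n)^{1/2}\big\}^{k-1}.
\end{equation}

Let $s<t$ be points of $W$. Condition on $r$ outside $(s,t)$, on the values $u=r(s+)$ and $u'=r(t-)$, and on the presence of a knot in $(s,t)$. The conditional posterior density of the knots $s_1,\dots,s_m$ in $(s,t)$ and of the log-heights between them is proportional to
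\begin{equation}\label{bridge}
\mu^m\prod_{i=1}^mg(v_i-v_{i-1})\;q_{(s,t]}(\la),\qquad v_0=u,\quad v_m=u'.
\end{equation}
Let $Q$ bound $q_J(e^u)$ and $q_J(e^{u'})$ for all $J\subset W$, and suppose that $|u|\le l_n$. Then the mass under \eqref{bridge} of the configurations in $\cG_n$ with $m\ge k$ is at most $CQ^2\Xi_k$. It remains to bound $Q$ from above and the total mass of \eqref{bridge} from below. With $H=\bar\la\int_JR$ and $z=u-\log\bar\la$, we have on $\Omega_n$
\begin{equation}\label{logq}
\log q_J(e^u)=zN(J)-(e^z-1)H,\qquad |N(J)-H|\lesssim\sqrt{Hl_n}+l_n .
\end{equation}

\emph{Step 2: proof of (b).} Let $s,t$ be the endpoints of $W$. On $\mathcal E$, \eqref{logq} shows that $|\log q_J(e^u)|$ and $|\log q_J(e^{u'})|$ are at most $C\eta l_n$. Thus we may take $Q=n^{C\eta}$, and the term $m=1$ in \eqref{bridge} has mass at least $c|W|n^{-C\eta}$. The conditional probability of $\mathcal E\cap\cG_n$ is at most $n^{C\eta}\Xi_2/|W|$, and \eqref{xi} gives (b).

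\emph{Step 3: proof of (a).} On $\cG_n$, the average of $\la$ over each half of an end zone lies in $[c_1/2,2c_2]$. So each zone contains a point where $\la\le2c_2$, followed by a point where $\la\ge c_1/2$. A jump multiplies $\la$ by at most $A_0l_n$. Hence each zone contains an interval on which $c/l_n\le\la\le2c_2$.

Let $s$ be the infimum of such points in the left zone, and $t$ their supremum in the right zone. Both are determined by $u$, $u'$ and the restriction of $r$ to the complement of $(s,t)$. Their definition therefore puts no constraint on the inner configuration, and \eqref{bridge} remains valid.

Here $z$ is bounded above. If $z\ge-2$, \eqref{logq} gives
\[
\log q_J(e^u)\le C|z|(\sqrt{Hl_n}+l_n)-cHz^2\lesssim l_n .
\]
If $z<-2$, it gives $\log q_J(e^u)\le H-2N(J)\lesssim l_n$. The same applies to $u'$, so we may take $Q=n^C$.

Now consider the configurations that jump to within $1/n$ of $\log\bar\la$ during $(s,s+n^{-3})$, and from there to $u'$ during $(t-n^{-3},t)$. Both factors $g$ are at least $n^{-C}$. Each of the two short intervals contains at most one failure, so $q_{(s,t]}(\la)\gtrsim l_n^{-2}$. Thus \eqref{bridge} has total mass at least $n^{-C}$. The probability in (a) is at most $n^CE_0\Xi_{K_0+1}$, with $C$ independent of $\eta$. By \eqref{xi}, this is at most $n^{-2}$ for a suitable $K_0$.

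\emph{Step 4: intervals containing $0$ or $1$.} That endpoint is now the knot $s_1$ or $s_m$, and we do not condition on that side. The corresponding end factor in \eqref{bridge} becomes $g_0(v_1)$ or $1$. One position is no longer integrated, so the factor $|W|$ disappears from \eqref{xi}. It also disappears from the mass of the term $m=1$, which is now the configuration that is constant on $W$. Hence (b) is unchanged. In Step 3, only the jump next to the inner endpoint is needed.
\end{proof}

\begin{lem}\label{lem:long}
There is a constant $\eta_0>0$ such that each of the following holds outside a set of $\PP_n$-measure $O(n^{-1/4})$.
\begin{enumerate}
\item[(a)] Let $I$ be $\eta_0$-flat and let $w\ge l_n^{-2}$ be deterministic. The knots cut $I^\circ$ into at most $K_0+1$ pieces. Call a piece \emph{long} if its length is at least $w$. If two long pieces have no long piece between them, and $|\la-\bar\la_I|\le\eta_0\delta_nw^{-1/2}$ on both, then they are adjacent.
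\item[(b)] If both bins adjacent to a knot have length at least $n^{-1/4}$, then both have length at least $\eta_0^2\delta_n^2/x^2$, where $x$ is the jump of $r$ at that knot.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The number of pieces is bounded by Lemma \ref{lem:local}(a). Fix a grid of spacing $w/3$. Given two long pieces as in the statement, choose an interval $W$ with one endpoint in the interior of each, both on the grid, and with $|W|\le(K_0+1)w$. Then $V(W)\le2\eta_0\delta_n$ and $|\bar\la_W-\bar\la_I|\le\eta_0\delta_n|W|^{-1/2}$. If the pieces are not adjacent and $\eta_0$ is small enough, the event of Lemma \ref{lem:local}(b) occurs for $W$ with $\eta=\eta_1$. There are $O(l_n^4)$ possible intervals $W$, and each contributes at most $n^{-3/8}$.

(b) Suppose that a knot $s$ violates the claim, and let $J$ be the shorter adjacent bin. Then $|x|\le\eta_0\delta_n|J|^{-1/2}\le\delta_nn^{1/8}$. Remove the knot by giving $J$ the height of the other bin, and call the result $r'$. By \eqref{zbound},
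\[
\log\frac{p(r)}{p(r')}\le|x|\rn|Z(J)|+Cx^2n|J|\lesssim\eta_0l_n .
\]
The ratio of the prior densities is bounded. Indeed, a factor $\mu g(x)$ disappears, and at most one other factor $g(x_k)$ or $g_0(x_0)$ has its argument shifted by $\pm x$. Its logarithm changes by $O(|x|l_n)$.

We can recover $r$ from $r'$, $s$, $x$ and the side on which $J$ lies, and this change of variables has Jacobian one. The posterior probability in question is therefore at most $Cn^{C\eta_0}\delta_nn^{1/8}$, which is $O(n^{-1/4})$ for small $\eta_0$.
\end{proof}

\section{Proofs of Theorems \ref{thm:iff}, \ref{thm:fail} and \ref{thm:sup}}\label{sec:fixed}

\subsection{Necessity in Theorem \ref{thm:iff}}\label{sec:nec}

Assume that the BvM theorem holds. For fixed $s<t$, the functional $\La(s)+\La(t)-2\La((s+t)/2)$ has a nondegenerate normal limit after centering and scaling. The posterior probability that it vanishes therefore tends to zero. So \emph{every fixed interval contains a knot with high probability}. If $\la_0$ were constant on an interval, we could apply this to $K_0+1$ disjoint subintervals and contradict Lemma \ref{lem:local}(a). This proves (i).

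The processes $\rn(\La-\hat\La)$ and $\rn(\hat\La-\La_0)$ have continuous limits. Hence, for every deterministic $h_n\to0$,
\begin{equation}\label{equi}
\sup_{|J|\le h_n}|\La(J)-\La_0(J)|=o(n^{-1/2})\quad\text{with high probability}.
\end{equation}
Put $\omega(\delta)=\Delta(\delta)^2/\delta^2\le1$. Condition (ii) says that $\omega(\delta)\log(1/\delta)\to0$. We shall find a constant $A>1$ such that, for each $\kappa>0$ and all sufficiently small $\delta$,
\begin{equation}\label{amp}
\omega(\delta)\log(1/\delta)\ge\kappa\quad\Longrightarrow\quad\omega(A\delta)\ge2\omega(\delta).
\end{equation}
This implies (ii). Otherwise the left side of \eqref{amp} holds for some $\kappa$ and for arbitrarily small $\delta$. We can then iterate \eqref{amp} for $m=O(\log\log(1/\delta))$ steps, because $A^m\delta\le\sqrt\delta$. This yields $\omega(A^m\delta)>1$, a contradiction.

To prove \eqref{amp}, let $\delta\to0$ through values satisfying its left side, and write $\omega=\omega(\delta)$ and $\Delta=\delta\sqrt\omega$. Choose $I$ with $V(I)\le\delta$ and $B(I)\ge\Delta/2$. Let $\eta\le\eta_0/2$ be a constant to be fixed below, and let $n$ be the largest integer with $\eta\delta_n\ge\delta$. Then $\eta\delta_n/\delta\to1$, and both $\omega l_n$ and $\rn\Delta$ stay bounded away from zero. By \eqref{elem} and \eqref{short}, $\omega/4\le|I|\to0$, so $I$ is $\eta_0$-flat.

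Set $w=\omega/(400(K_0+1))$. With high probability, $\la$ belongs to $\cG_n$ and satisfies both conclusions of Lemma \ref{lem:long} for this $I$ and $w$. With high probability it also satisfies \eqref{equi}, with $h_n\to0$ larger than $|I|$ and than twice the mesh. Fix one such $\la$. The error in \eqref{equi} is $o(\Delta)$.

\emph{There are at least two long pieces.} If there were none, \eqref{elem} would give $B(I)\le\delta|I|^{1/2}<\Delta/2$. If there were exactly one, say $I_1$, then $B(I_1)=o(\Delta)$, by \eqref{equi} and the identity \eqref{binid} on $I_1$. Then \eqref{elem} would give
\[
B(I)\le o(\Delta)+4\delta\sqrt{K_0w+l_n^2/n}<\Delta/2 .
\]

\emph{Two of them meet at a small jump.} On every long piece,
\[
|\la-\bar\la_I|\le\delta w^{-1/2}+o(\Delta)/w\le2\delta w^{-1/2}.
\]
By Lemma \ref{lem:long}(a), two long pieces meet at a knot $\tau$. The jump there satisfies $|x|\le C_3\delta/\sqrt\omega$.

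\emph{This jump reveals a wider feature of $\la_0$.} By Lemma \ref{lem:long}(b), both bins adjacent to $\tau$ have length at least
\[
w'=\eta_0^2\delta_n^2/x^2\ge\big(\eta_0/(C_3\eta)\big)^2\omega .
\]
Let $I'=[\tau-w',\tau+w']$. On $I'$ the function $\la$ takes two values in $[c_1/2,2c_2]$, whose difference is of order $|x|$. By \eqref{good} and boundedness, $|\La(J)-\La_0(J)|\lesssim\delta_n|J|^{1/2}$ for $J\subset I'$. Therefore
\[
V(I')\le C(|x|\sqrt{w'}+\delta_n)\le C_4\delta_n .
\]
For small $\eta$ we have $|x|w'=\eta_0\delta_n\sqrt{w'}\ge\Delta$. Comparing the two halves of $I'$ and using \eqref{equi}, we get
\[
B(I')\ge c|x|w'-o(\Delta)\ge c_4\delta_n\sqrt{w'} .
\]
The constants $C_3,C_4,c_4$ depend neither on $\eta$ nor on $\kappa$. Put $A=2C_4/\eta$, so that $C_4\delta_n\le A\delta\le2C_4\delta_n$. Then
\[
\omega(A\delta)\ge\frac{c_4^2w'}{4C_4^2}\ge\Big(\frac{c_4\eta_0}{2C_3C_4\eta}\Big)^2\omega .
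\]
For $\eta$ small enough this is at least $2\omega$, which proves \eqref{amp}. \qed

\subsection{Proof of Theorem \ref{thm:fail}}

Let $\phi_b(t)=\exp\{-(t-b)^{-1/2}\}\1\{t>b\}$. Consider a hazard $\la_*$ equal to $1$ plus a finite linear combination of such functions with positive coefficients. Let $b\in(0,1/2]$ be the smallest index that occurs.

\emph{Step 1: the posterior when $\la_0=\la_*$.} The derivative of $\la_*$ is at least a multiple of $\exp(-u^{-1/2})$ on $[b+u,1]$. So \eqref{elem} and \eqref{binV} show that, on $\cG_n$, every bin $I$ satisfies $|I\cap[b,1]|=O(l_n^{-2})$. By \eqref{elem} again, $B(I)=O(\delta_n/l_n)$.

Consider the bins of length at least $1/l_n$, of which there are at most $l_n$. We use Proposition \ref{prop:gauss}(a), and Lemma \ref{lem:data} with $u=\sqrt{l_n}$. Outside a set of posterior probability $o_{P_0}(l_n^{-1})$, all these bins satisfy $|Z(I)|+|Z_0(I)|\lesssim|I|^{1/2}l_n^{1/4}$. On such a bin,
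\[
|\la-\bar\la_I|\,|I|\lesssim n^{-1/2}(|Z(I)|+|Z_0(I)|)+B(I),\qquad|\bar\la_I-1|\,|I|\le2B(I),
\]
so that $|\la-1|=o(\delta_n|I|^{-1/2})$.

Apply Lemma \ref{lem:long} to $[0,b]$ with $w=1/l_n$. By part (a), consecutive long pieces are adjacent. By part (b), they cannot be. There is thus a single long piece. Consequently one bin has its endpoints within $O(1/l_n)$ of $0$ and $b$, and all other bins have length $o(1)$. This holds outside a set of posterior probability $o_{P_0}(l_n^{-1})$.

Define the following function of the data:
\[
Z^\circ(t)=\Big\{\frac{\int_0^tR}{\int_0^bR}Z_0(b)-Z_0(t)\Big\}\1\{t\le b\}.
\]
By \eqref{interp}, $\|Z-Z^\circ\|_\infty\le\max_k|Z(\tau_k)|+o_{P_0}(1)$ outside the exceptional set. On all of $\cG_n$ this norm is $O(\sqrt{l_n})$. By Proposition \ref{prop:gauss}(b), $E[\|Z-Z^\circ\|_\infty\1_{\cG_n}\mid X]\le C$ with probability tending to one.

Put $\La^\circ=\hat\La+\rn\int_0^\cdot dZ^\circ/R$ and $S^\circ=\exp(-(\La^\circ\vee0))$. By \eqref{mvt} and Proposition \ref{prop:key}, $E[\|S-S^\circ\|_\infty\mid X]\le C/\rn$. The same then holds with $\bar S$ in place of $S^\circ$. For each $\gamma$, with probability tending to one,
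\begin{equation}\label{narrow}
\varrho_\gamma\le\frac C{\gamma\rn},\qquad\Pi\big[\La\text{ is affine on }[b/2,3b/4]\bigm|X\big]>\gamma .
\end{equation}

\emph{Step 2: a contiguous perturbation.} For fixed $\kappa>0$, let $\la_n=\la_*+\kappa\phi_{b/2}/\rn$, with survival function $S_n$. By local asymptotic normality, its sampling laws are contiguous to those of $\la_*$. So \eqref{narrow} also holds with probability tending to one under $\la_n$, with $C$ independent of $\kappa$.

On the event \eqref{narrow}, the band contains an $S$ whose cumulative hazard is affine on $[b/2,3b/4]$. Taking a second difference on this interval shows that $\|S-S_n\|_\infty\ge c_b\kappa/\rn$, where $c_b>0$ does not depend on $\kappa$. Given $j\ge2$, we can therefore choose $\kappa$ so that
\begin{equation}\label{missband}
P_{\la_n}\big(\|S_n-\bar S\|_\infty>j\varrho_{1/j}+n^{-1/2}\big)\to1 .
\end{equation}

\emph{Step 3: a single hazard.} Start from $\la^{(1)}=1+\phi_{1/2}$ and $n_1=1$. For $j\ge2$, apply Step 2 to $\la_*=\la^{(j-1)}$ and set $\la^{(j)}=\la_{n_j}$. Choose $n_j>n_{j-1}$ so large that the probability in \eqref{missband} exceeds $1-1/j$ and $\|\la^{(j)}-\la^{(j-1)}\|_{C^j}\le2^{-j}n_{j-1}^{-2}$.

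The limit $\la_0$ is infinitely differentiable, has a positive derivative on $(0,1]$, and satisfies $\|\la_0-\la^{(j)}\|_\infty\le n_j^{-2}$. At sample size $n_j$, the laws of the data under $\la_0$ and $\la^{(j)}$ are at total variation distance $O(1/n_j)$, and the survival functions differ by at most $n_j^{-2}$. Hence $P_0(\|S_0-\bar S\|_\infty\le j\varrho_{1/j})\to0$ along $(n_j)$. Since $A\varrho_\gamma\le j\varrho_{1/j}$ for large $j$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:sup}}

Fix $\eta\le\eta_1$ with $C_2\eta<\beta/(2\beta+1)$, and define $h$ by $D(4h)^{\beta+1/2}=\eta\delta_n$. Every interval with length between $3l_n^2/n$ and $4h$ is $\eta$-flat. By Lemma \ref{lem:local}(a) and a union bound, with high probability each interval of length $h$ contains at most $K_0$ knots.

Let $h_j=\vartheta^jh/2$, where $\vartheta\le1/6$ is a small constant. Suppose that some bin has length at most $h_{K_0+1}$, and let $\tau$ be its left endpoint. One of the sets
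\[
\{s:\ h_{j+1}<|s-\tau|\le h_j\},\qquad 0\le j\le K_0,
\]
contains no knot. For this $j$, let $i=\lfloor\tau/h_{j+1}\rfloor$ and
\[
W=[(i-2)h_{j+1},(i+3)h_{j+1}]\cap[0,1].
\]
This interval contains at least two knots. Each of its inner endpoints lies in a component of the knot-free set, which has length at least $h_j/2$. By \eqref{good} and the H\"older condition, at these endpoints
\[
|\la-\bar\la_W|\lesssim\delta_nh_j^{-1/2}\lesssim\sqrt\vartheta\,\delta_n|W|^{-1/2}.
\]
For small $\vartheta$, the event of Lemma \ref{lem:local}(b) thus occurs for one of $O(1/h)$ deterministic intervals. The union of these events has $\PP_n$-measure $O(n^{C_2\eta}(nh)^{-1/2})=o(1)$.

So with high probability all bins are longer than $h'=h_{K_0+1}$. Each point then lies in an interval of length $h'$ on which $\la$ is constant, and \eqref{good} gives $\|\la-\la_0\|_\infty\lesssim\delta_n/\sqrt{h'}+Dh'^\beta$. This is the stated rate. \qed

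\section{Proof of Theorem \ref{thm:grow}}\label{sec:grow}

\subsection{Part (a), sufficiency}

In \eqref{mecke} take $m=2$. Let $F=s_2-s_1$ if $s_1<s_2$ lie in the same bin of $r$, and $F=0$ otherwise. The left side is the expectation of a sum of bin lengths, so it is at most one.

On the right, put $J=(s_1,s_2]$ and $w=|J|$. Keep only the terms with $\la\in\cG_n$, $w\ge n^{-1/2}$, $|y_1|\le(nw)^{-1/2}$ and $|y_1+y_2|\le n^{-1/2}$. On $\Omega_n$, the log-likelihood ratio is at least
\[
-\rn\,y_1Z(J)-\rn\,(y_1+y_2)Z((s_2,1])-C .
\]
Now integrate, using $\int_{-1}^1e^{uz}\,du\gtrsim1+z^8$. We obtain $E[U\1_{\cG_n}\mid X]\lesssim n/\mu_n^2\to0$, where
\[
U=\sum_{\text{bins }I}\ \iint_{s_1,s_2\in I,\ s_2-s_1\ge n^{-1/2}}\Big(w+\frac{Z(J)^8}{w^3}\Big)\,ds_1\,ds_2 .
\]
The first term shows that the mesh is $O(U^{1/3}+n^{-1/2})$.

For the oscillations we use the averaging argument of Garsia, Rodemich and Rumsey \cite{GRR}. Let $I'$ be contained in a bin. Treating the pairs at distance less than $n^{-1/2}$ by \eqref{zbound}, we have
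\[
|I'|^{-2}\iint_{I'\times I'}|Z(t)-Z(s)|^8\,ds\,dt\lesssim|I'|U+(l_n/\rn)^4 .
\]
So the averages of $Z$ over $I'$ and over either half of $I'$ differ by $O((|I'|U)^{1/8}+(l_n/\rn)^{1/2})$. Starting from a bin, halve repeatedly towards a given point until the length is below $l_n^{-2}$, and then use \eqref{zbound}. This shows that the oscillation of $Z$ on every bin is $O(U^{1/8})+o(1)$. Together with Proposition \ref{prop:gauss}(b), this verifies all the assumptions of Proposition \ref{prop:gauss}(c). \qed

\subsection{Part (a), necessity}

Suppose that $\mu_n=O(\rn)$ along a subsequence, and let $\la_0\equiv1$. Let $\Omega_n'$ be the intersection of $\Omega_n$ with the event of Lemma \ref{lem:data}, for a fixed $u$ such that $P_0(\Omega_n')\ge3/4$.

On $\cG_n$, a bin $J$ of length $w\ge C_5l_n/n$ has log-height $|v|\le1$, if $C_5$ is large. For such a bin, on $\Omega_n'$,
\[
\log\frac{p_J(e^v)}{p_J(1)}\le C|v|\sqrt{nw\log(e/w)}-cnwv^2 .
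\]
This is at most $-cnwv^2/2$ when $|v|\ge\zeta(w):=C_6\sqrt{\log(e/w)/(nw)}$, for large $C_6$. We use this bound on the bins to which it applies. The product of the likelihood ratios of the other bins has expectation at most one.

Now integrate the heights from the last to the first. Each bin contributes at most $C\zeta(w)\lesssim n^{-1/2}w^{-2/3}$. This includes the bins shorter than $C_5l_n/n$, for which $\zeta(w)\gtrsim1$. Integrating over the knots with Dirichlet's formula gives
\[
E_0\Big[\1_{\Omega_n'}\int_{\cG_n}\frac{p(\la)}{p(1)}\,d\Pi\Big]\le e^{-\mu_n}\sum_{k\ge0}\mu_n^k\Big(\frac C{\rn}\Big)^{k+1}\frac{\Gamma(1/3)^{k+1}}{\Gamma((k+1)/3)}=O\Big(\frac{e^{-\mu_n}}{\rn}\Big).
\]
On the other hand, by Jensen's inequality, the constant functions with $|r|\le n^{-1/2}$ contribute at least $ce^{-\mu_n}/\rn$ to $\int p(\la)/p(1)\,d\Pi$.

By Markov's inequality and Proposition \ref{prop:key}, $\Pi[K=0\mid X]$ stays bounded away from zero with probability at least $1/2$ along the subsequence. The first observation of Section \ref{sec:nec} holds for any intensity, and it shows that the BvM theorem fails. \qed

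\subsection{Part (b)}

Here $V(I)\asymp|I|^{3/2}$, so the mesh is $O(\delta_n^{2/3})$ on $\cG_n$, by \eqref{binV}. Let
\[
\mathcal E=\{\la\in\cG_n:\ \|r-\log\la_0\|_\infty\le n^{-1/4}/4\}.
\]
For $r$ in $\mathcal E$, consider the points $s$ whose next knot $t$ satisfies $t-s\le n^{-1/2}$. They form a set of measure $\sum_I\min(|I|,n^{-1/2})\gtrsim n^{-1/2}\delta_n^{-2/3}$. For such $s$, and for $n^{-1/4}\le|x|\le2n^{-1/4}$, put $r'=r+x\1_{(s,t]}$.

The map $(r,s,x)\mapsto r'$ has Jacobian one. It is injective, because $(s,t]$ is the only bin on which $|r'-\log\la_0|>n^{-1/4}/4$. All jumps involved are bounded, so the ratio of the prior densities at $r'$ and $r$ is at least $c\mu_n$. The likelihood ratio is at least $c\exp\{-\rn\,xZ((s,t])\}$, and its average over the sign of $x$ is at least $c$. Since the posterior has total mass one,
\[
\Pi[\mathcal E\mid X]\lesssim\big(\mu_n\,n^{-1/2}\delta_n^{-2/3}\,n^{-1/4}\big)^{-1}\le l_n^{1/3}n^{-1/12}\to0 .
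\]
Proposition \ref{prop:key} completes the proof. \qed

\end{document}
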